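# THE SHARP TOLERANCE EXPONENT 2/7 FOR AN INEXACT QP-BASED METHOD ON MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow's inexact QP-based method has only stationary accumulation points if the tolerances $\varepsilon_k$ of its subproblems tend to zero. We determine how fast they must decrease for the method to solve every feasible monotone linear complementarity problem. If $\varepsilon_k=o(k^{-2/7})$, the iterates approach the solution set of every such problem from every nonnegative starting point. On an infeasible monotone linear problem they yield a Farkas certificate. The order is sharp: for each $c_0>0$, the tolerances $c_0(k+1)^{-2/7}$ permit divergence on a linear program with two variables and a unique, nondegenerate primal-dual solution. This happens from an open set of starting points, with a diagonal splitting method as the inner solver. For nonlinear monotone problems, even the exact method can diverge.

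**Key words.** Complementarity problems, Fischer function, inexact subproblems, global convergence, unbounded level sets, counterexamples.

## 1 Introduction

Let $F$ be a continuously differentiable map from a neighbourhood of $\mathbb{R}^n_+$ into $\mathbb{R}^n$. The complementarity problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
It is *feasible* if the two inequalities can be satisfied. If $F(x)=Mx+q$, we write LCP($q,M$). This problem is *monotone* if $M$ is positive semidefinite, not necessarily symmetric.

With the Fischer function $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ from [4], put
$$\Phi_i(x):=\varphi(x_i,F_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$
Kanzow [9], building on [2, 6], minimizes $\Psi$ over $\mathbb{R}^n_+$. His method solves a regularized Gauss–Newton subproblem up to a tolerance $\varepsilon_k$ and then performs a line search with a squared stepsize. He proves that $\varepsilon_k\to0$ makes every accumulation point stationary, and hence a solution if $F$ is monotone.

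This leaves open whether there is an accumulation point. The level sets of $\Psi$ are bounded for strongly monotone maps [7] and for uniform $P$-functions [3], but not for monotone maps in general. Global results for related Gauss–Newton methods are given in [8]. Fukushima and Pang [5] study when asymptotically stationary sequences are minimizing. Some additional information is needed for this, as the example $F\equiv1$, $x^k\to\infty$ shows.

Established remedies change the merit function [1] or add proximal and projection steps [16]. For proximal methods, the classical requirement is summability of the errors [14]. Nonsummable errors are treated in [11], where a Tikhonov term is used to obtain approximate solutions. The error bound theory of constrained Levenberg–Marquardt methods [10] concerns their behaviour near a solution.

We keep the method of [9] unchanged and determine how far its global theory extends to monotone problems.

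* If $\varepsilon_k=o(k^{-2/7})$, the method solves every monotone LCP in the limit, or certifies its infeasibility (Theorem 3.8). No strict feasibility, regularity or boundedness is assumed.
* The condition cannot be relaxed to $\varepsilon_k=c_0(k+1)^{-2/7}$ for any $c_0>0$, even for linear programs (Theorem 4.3).
* For nonlinear monotone $F$, even $\varepsilon_k=0$ is insufficient (Theorem 4.5).

To our knowledge, no such threshold has been determined before.

Informally, the exponent arises as follows. Along a valley of $\Psi$, at distance $z$ from the origin, the slope has order $z^{-2}$. The line search then accepts stepsizes of order $z^{-4}$. Thus $z$ grows by about $z^{-6}$ per iteration, so $z\approx k^{1/7}$, and the exact direction has length about $k^{-2/7}$. We show that the exact directions can follow such a valley to infinity only if the problem is infeasible, whereas errors comparable to their length can steer the iterates outward on a solvable problem.

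Section 2 collects the tools we need. Section 3 proves the convergence theorem, Section 4 contains the counterexamples, and Section 5 closes with some remarks.

Regarding notation, norms are Euclidean, and minima and maxima of vectors are taken componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Mathematical Background

Put $\psi:=\varphi^2/2$, and denote partial derivatives by subscripts. Since $\varphi$ is symmetric, we may also regard it as a function of $m:=\min\{a,b\}$ and $z:=\max\{a,b\}$.

**Lemma 2.1**

*(a) We have $\varphi\ge-m$ and $(2-\sqrt2)|m|\le|\varphi|\le(2+\sqrt2)|m|$. The gradient $\nabla\psi$ is globally Lipschitz continuous.*

*(b) Outside the origin, $\psi_a\psi_b=\varphi^4/(2(a^2+b^2))$. If $e_j\in\mathbb{R}^2$ is the unit vector of a coordinate that equals $m$, then*
$$\|\nabla\psi(a,b)-me_j\|\le C(\psi_a\psi_b)^{1/2}.$$

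*(c) As $z\to\infty$, uniformly for bounded $m$,*
$$\varphi=-m+O(z^{-1}),\qquad \varphi_m=-1+O(z^{-1}),\qquad \varphi_z=-\frac{m^2}{2z^2}+O(z^{-4}),$$
$$\psi=\frac{m^2}{2}-\frac{m^3}{2z}+O(z^{-2}),\qquad \psi_m=m+O(z^{-1}),\qquad \psi_z=\frac{m^3}{2z^2}+O(z^{-3}).$$
*Moreover, $\psi_{mm}\to1$, $\psi_{mz}\to0$ and $\psi_{zz}\to0$.*

**Proof.** The first inequality follows from $\sqrt{a^2+b^2}\ge z$, and the two-sided bound is due to Tseng [17]. The map $\nabla\psi$ is positively homogeneous of degree one and smooth outside the origin, so it is Lipschitz continuous.

The identity in (b) follows from $\varphi^2=2(\sqrt{a^2+b^2}-a)(\sqrt{a^2+b^2}-b)$. By homogeneity, symmetry and (a), it remains to show $\|\nabla\psi-(0,b)^T\|\le Cb^2$ on the part $b\le a$ of the unit circle. There $b$ vanishes only at $(1,0)$. Near this point $\psi_a=O(|b|^3)$ and $\psi_b=b+O(b^2)$, and elsewhere compactness applies.

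Part (c) follows by expanding $\sqrt{z^2+m^2}$ and its derivatives. □

The following description of Clarke's generalized Jacobian is taken from [3].

**Proposition 2.2** *Every $H\in\partial\Phi(x)$ has the form $H=\mathrm{diag}(a_i)+\mathrm{diag}(b_i)F'(x)$ with $a_i,b_i\in[-2,0]$. If $(x_i,F_i(x))\neq0$, then $(a_i,b_i)^T=\nabla\varphi(x_i,F_i(x))$. Furthermore, $\nabla\Psi(x)=H^T\Phi(x)$.*

We also use two error bounds. The first is from [6] (see [9, Lemma 3.6]), and the second follows from [13].

**Proposition 2.3**

*(a) Let $Q$ be symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$, and let $\hat s$ solve LCP($q,Q$). Then $\|s-\hat s\|\le C\|\min\{s,Qs+q\}\|$ for all $s$, with $C$ independent of $Q$ and $q$.*

*(b) If LCP($q,M$) is solvable and $\min\{x^k,Mx^k+q\}\to0$, then the distance from $x^k$ to the solution set tends to zero.*

Recall that a feasible monotone LCP is solvable and that monotone problems have convex solution sets. For the definition of R-regularity we refer to [9, Section 2]. A solution with $x^*+F(x^*)>0$ is R-regular if the principal submatrix of $F'(x^*)$ on the support of $x^*$ is nonsingular. R-regular solutions are isolated, so in the monotone case they are unique.

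## 3 Inexact QP-based Algorithm

### 3.1 Statement of Algorithm

Throughout the paper we fix $\sigma,\beta\in(0,1)$ and a continuous function $\rho:\mathbb{R}_+\to\mathbb{R}_+$ that vanishes exactly at $0$. Given $x^k\geq 0$ and any $H_k\in\partial\Phi(x^k)$, write
$$\Psi_k:=\Psi(x^k),\quad g^k:=\nabla\Psi(x^k),\quad \rho_k:=\rho(\Psi_k),\quad Q_k:=H_k^TH_k+\rho_kI.$$
The subproblem is
$$\min\ (g^k)^Td+\tfrac12d^TQ_kd\quad\text{s.t.}\quad x^k+d\ge0. \tag{1}$$

**Algorithm 3.1** *(Kanzow [9, Algorithm 3.2])*

*(S.0) Take $x^0\ge0$ and $k:=0$.*

*(S.1) Stop if $x^k$ is a KKT point of $\min\{\Psi(x)\mid x\ge0\}$.*

*(S.2) Select $\varepsilon_k\ge0$ and find $d^k$ with*
$$(g^k)^Td^k<0,\qquad x^k+d^k\ge0,\qquad \|\min\{x^k+d^k,\ g^k+Q_kd^k\}\|\le\varepsilon_k.$$

*(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(x^k+td^k)\le(1-\sigma t^2)\Psi_k$.*

*(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$, and return to (S.1).*

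The algorithm is well defined, and for monotone $F$ it can stop only at a solution [9, Propositions 3.3 and 3.4, Theorem 3.5].

### 3.2 Runs with a Positive Limiting Residual

In Lemmas 3.2–3.7 we make the following standing assumption:

> $F(x)=Mx+q$ is monotone, the run is infinite, $\varepsilon_k=o(k^{-2/7})$, and $\Psi_k\downarrow\Psi_*>0$.

Our goal is to deduce that the problem is infeasible. Constants may depend on the run.

Put $E_k:=\Psi_k-\Psi_*>0$ and $\rho_*:=\rho(\Psi_*)>0$. The sequences $H_k$, $g^k$ and $Q_k$ are bounded, $\rho_k\to\rho_*$, and $\nabla\Psi$ is globally Lipschitz continuous. The exact solution $p^k$ of (1) satisfies
$$\mu^k:=g^k+Q_kp^k\ge0,\qquad x^k+p^k\ge0,\qquad(\mu^k)^T(x^k+p^k)=0. \tag{2}$$

**Lemma 3.2** *We have $\|d^k-p^k\|\le C\varepsilon_k$ and $\sum_{j\ge k}t_j^2\le CE_k$. Moreover, $t_k\to0$ and $p^k\to0$.*

**Proof.** The first estimate is Proposition 2.3 (a). The second follows by summing $\sigma\Psi_*t_j^2\le\Psi_j-\Psi_{j+1}$, and it implies $t_k\to0$.

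By (2), $(\mu^k)^Tp^k\le0$, so $(g^k)^Tp^k\le-\rho_k\|p^k\|^2$. Hence $p^k$, $d^k$ and $\mu^k$ are bounded. For large $k$ the stepsize $t=t_k/\beta$ was rejected, so
$$-\sigma t^2\Psi_k<t(g^k)^Td^k+Ct^2 .$$
Thus $-(g^k)^Td^k\le Ct_k$, and $\rho_k\|p^k\|^2\le C(t_k+\varepsilon_k)\to0$. □

The next result describes the valley in which the iterates move.

**Lemma 3.3** *The vectors $\omega^k:=\min\{x^k,F(x^k)\}$ converge to some $w\ne0$, and the following statements hold.*

*(a) The support $W$ of $w$ is a disjoint union $J\cup K$. For $i\in J$ we have $x_i^k\to\infty$ and $F_i(x^k)\to w_i$. For $i\in K$ we have $F_i(x^k)\to\infty$ and $x_i^k\to w_i>0$.*

*(b) Write $w=v+u$ with $v$ supported on $J$ and $u$ on $K$, and put $\lambda:=u+M^Tv$. Then*
$$\lambda\ge0,\qquad\lambda_W=0,\qquad Mv=u-\lambda,\qquad q^Tv=\|w\|^2=2\Psi_*,$$
*and $\lambda^Tx^k=-\lambda^Tp^k$ for large $k$.*

*(c) Put $\ell_i(x):=x_i$ for $i\in J$, $\ell_i(x):=(Mx)_i$ for $i\in K$, and*
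$$G(x):=-\sum_{i\in W}\frac{w_i^3}{2\ell_i(x)}.$$
*Then, for large $k$ and $i\in W$,*
$$\ell_i(x^k)^{-2}\le C\|p^k\|,\qquad|E_k-G(x^k)|\le C\|p^k\|,\qquad E_k^2\le C\|p^k\|.$$

**Proof.** Let $(u_i^k,v_i^k)^T:=\nabla\psi(x_i^k,F_i(x^k))$. These vectors are bounded, and $g^k=u^k+M^Tv^k$. Since $\Phi_i(x^k)\ge-x_i^k$ and $\varphi_b\in[-2,0]$, we have $v_i^k\le2x_i^k$. If $\mu_i^k>0$, then $x_i^k=-p_i^k$. Consequently,
$$\sum_iu_i^kv_i^k+(v^k)^TMv^k=(v^k)^T(\mu^k-Q_kp^k)\le C\|p^k\|. \tag{3}$$
Every term on the left is nonnegative.

Write $\omega^k=P_kx^k+f^k$, where the $i$th row of $(P_k,f^k)$ is the $i$th row of $(I,0)$ or of $(M,q)$. By Lemma 2.1 (b) and (3),
$$g^k=P_k^T\omega^k+O(\|p^k\|^{1/2}).$$
Let $\tilde P_k$ be obtained from $P_k$ by replacing every column $j$ with $\mu_j^k>0$ by zero. By (2), these indices satisfy $x_j^k=O(\|p^k\|)$, and all others satisfy $g_j^k=O(\|p^k\|)$. Hence
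$$\tilde P_k^T\omega^k=O(\|p^k\|^{1/2}),\qquad\omega^k=\tilde P_kx^k+f^k+O(\|p^k\|).$$
Let $\Pi_k$ be the orthogonal projector onto $\ker\tilde P_k^T$. Only finitely many pairs $(\tilde P_k,f^k)$ occur. The first relation therefore gives $\omega^k-\Pi_k\omega^k=O(\|p^k\|^{1/2})$, and the second gives $\Pi_k\omega^k=\Pi_kf^k+O(\|p^k\|)$.

So $\omega^k$ is within $O(\|p^k\|^{1/2})$ of a fixed finite set. Since $x^{k+1}-x^k\to0$, there is a single element $w$ of this set with
$$\|\omega^k-w\|=O(\|p^k\|^{1/2}). \tag{4}$$
Lemma 2.1 (a) and $\Psi_*>0$ imply $w\neq0$.

For $i\in W$, the number $|\Phi_i(x^k)|$ is eventually bounded away from zero. By Lemma 2.1 (b) and (3), $z_i^k:=\max\{x_i^k,F_i(x^k)\}$ tends to infinity, with $(z_i^k)^{-2}\le C\|p^k\|$. As the steps tend to zero, the maximum is eventually always attained by the same argument. This proves (a). It also proves the first estimate in (c), because $z_i^k=\ell_i(x^k)+O(1)$.

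Lemma 2.1 now gives $(u^k,v^k)\to(u,v)$, $\Phi(x^k)\to-w$ and $\mu^k\to\lambda$. In particular, $\lambda\ge0$ and $2\Psi_*=\|w\|^2$. If $\lambda_i>0$, then eventually $x_i^k=-p_i^k\to0$, so $i\notin W$. By (3), $v^TMv=0$. Hence $(M+M^T)v=0$ and $Mv=u-\lambda$. For large $k$,
$$w^T\omega^k=v^TF(x^k)+u^Tx^k=q^Tv+\lambda^Tx^k .$$
Passing to the limit gives $q^Tv=\|w\|^2$, which completes (b).

The same identity and (4) show that
$$\tfrac12\|\omega^k\|^2-\Psi_*=\lambda^Tx^k+\tfrac12\|\omega^k-w\|^2=O(\|p^k\|).$$
Apply Lemma 2.1 (c) for $i\in W$ and Lemma 2.1 (a) for $i\notin W$. Together with (4), this gives $\Psi_k-\frac12\|\omega^k\|^2=G(x^k)+O(\|p^k\|)$. This is the second estimate in (c), and the third follows from the first two. □

An error of size $\varepsilon_k$ in an active component can change $(g^k)^Td^k$ by an amount of order $\varepsilon_k$, which may be much larger than $\|p^k\|^2$. A step-by-step descent estimate is therefore too weak. We use an auxiliary sequence instead, together with the averaged tolerances
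$$\delta_0:=0,\qquad\delta_{k+1}:=(1-t_k)\delta_k+t_k\varepsilon_k.$$

**Lemma 3.4** *For all $j<l$,*
$$\sum_{k=j}^{l-1}t_k(p^k)^TQ_kp^k\le E_j-E_l+C(\delta_j+\delta_l)+C\sum_{k=j}^{l-1}t_k\left(\delta_k\|p^k\|+\delta_k^2+t_k\|p^k\|^2\right). \tag{5}$$

**Proof.** Let $y^0:=x^0$ and $y^{k+1}:=(1-t_k)y^k+t_k(x^k+p^k)$. Then $y^k\ge0$ and
$$x^{k+1}-y^{k+1}=(1-t_k)(x^k-y^k)+t_k(d^k-p^k).$$
Hence $\|x^k-y^k\|\le C\delta_k$. Since $g^k$ and $\delta_k$ are bounded, also $|\Psi(y^k)-\Psi_k|\le C\delta_k$.

Put $h:=x^k+p^k-y^k$, so that $y^{k+1}=y^k+t_kh$. By (2), $(\mu^k)^Th\le0$. Therefore
$$(g^k)^Th\le-(p^k)^TQ_kh\le-(p^k)^TQ_kp^k+C\delta_k\|p^k\|.$$
Lipschitz continuity of $\nabla\Psi$ yields
$$\Psi(y^{k+1})-\Psi(y^k)\le t_k(g^k)^Th+Ct_k\delta_k\|h\|+Ct_k^2\|h\|^2.$$
Insert $\|h\|\le\|p^k\|+C\delta_k$ and sum over $k$. □

We now measure time by $\tau_k:=\sum_{j<k}t_j$. Since $\|x^k\|\to\infty$ and $d^k$ is bounded, $\tau_k\to\infty$. For $\tau\in[\tau_k,\tau_{k+1})$ put $k(\tau):=k$ and $x(\tau):=x^k+(\tau-\tau_k)d^k$. We write $E(\tau)$, $p(\tau)$, $H(\tau)$, $\varepsilon(\tau)$ and $\delta(\tau)$ for the quantities with index $k(\tau)$.

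The exponent $2/7$ enters only through the next lemma.

**Lemma 3.5** *As $T\to\infty$,*
$$E(T)=O(T^{-1/3}),\qquad\varepsilon(T)+\delta(T)=o(T^{-2/3}),$$
$$\int_T^{2T}\|p(\tau)\|^2d\tau=O(T^{-1/3}),\qquad\|x(T)\|=O(T^{1/3}).$$

**Proof.** Put $\kappa(T):=1+T^{1/3}E(T)$. The Cauchy–Schwarz inequality and Lemma 3.2 give
$$T^2\le\Big(\sum_{k=k(T)}^{k(2T)}t_k\Big)^2\le C\,(k(2T)+1)\,E(T).$$
Thus $k(2T)+1\ge cT^{7/3}/\kappa(T)$. The recursion for $\delta_k$ implies
$$\delta_k\le \exp(\tau_j-\tau_k)\,\delta_j+\sup_{i\ge j}\varepsilon_i\qquad(k\ge j).$$
Take $j=k(2T)$ and use $\varepsilon_k=o(k^{-2/7})$. We obtain
$$\sup_{k\ge k(3T)}(\varepsilon_k+\delta_k)\le o(1)\,\kappa(T)^{2/7}\,T^{-2/3}. \tag{6}$$

Apply (5) with $j=k(3T)$ and $l=k(6T)+1$. For large $T$, Young's inequality and $t_k\to0$ allow us to absorb the terms containing $p^k$ into the left-hand side. By (6),
$$\int_{3T}^{6T}\|p(\tau)\|^2d\tau\le C\Big(E(T)+\delta_j+\delta_l+\sum_{k=j}^{l-1}t_k\delta_k^2\Big)\le C\kappa(T)T^{-1/3}. \tag{7}$$
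By Lemma 3.3 (c), the integral is at least $cTE(6T)^4$. Hence there is $T_0$ with
$$\kappa(6T)\le C\kappa(T)^{1/4}\qquad(T\ge T_0).$$
Since $\kappa$ is bounded on $[T_0,6T_0]$, it is bounded on $[T_0,\infty)$.

The first three assertions now follow from (6) and (7). They imply
$$\|x(2T)-x(T)\|\le\int_T^{2T}(\|p(\tau)\|+C\varepsilon(\tau))\,d\tau=O(T^{1/3}),$$
and summation over dyadic intervals gives the last assertion. □

### 3.3 Global Convergence

For $\theta>0$ define
$$X_T(\theta):=T^{-1/3}x(\theta T),\qquad D_T(\theta):=T^{2/3}p(\theta T).$$
By Lemma 3.5, on each compact subinterval of $(0,\infty)$ and for $T\to\infty$, the functions $X_T$ are bounded, the $D_T$ are bounded in $L^2$, and $\dot X_T-D_T\to0$ uniformly. Every sequence $T\to\infty$ therefore has a subsequence along which
$$X_T\to X\ \text{ locally uniformly},\qquad D_T\rightharpoonup\dot X\ \text{ weakly in }L^2_{\rm loc}.$$
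We call $X$ a *limit curve*. Along the same subsequence, $T^{-1/3}x^{k(\theta T)}\to X(\theta)$ locally uniformly. Lemmas 3.3 and 3.5 give
$$\min\{X,MX\}=0,\qquad\lambda^TX=0,\qquad\|X(\theta)\|\le C\theta^{1/3}. \tag{8}$$

We will test the optimality conditions (2) with fixed vectors $h$, in the form
$$\rho_kh^Tp^k+(H_kh)^T\big(\Phi(x^k)+H_kp^k\big)=h^T\mu^k. \tag{9}$$

**Lemma 3.6** *Every limit curve satisfies $\ell_i(X(\theta))>0$ for all $i\in W$ and $\theta>0$. Almost everywhere,*
$$\rho_*X^T\dot X=G(X),\qquad\rho_*\|\dot X\|^2=-\frac{d}{d\theta}G(X). \tag{10}$$

**Proof.** By Lemma 3.3 (c) and Fatou's lemma, $\ell_i(X)^{-4}$ is locally integrable. The function $\ell_i(X)\ge0$ is locally Hölder continuous with exponent $1/2$, because $\dot X\in L^2_{\rm loc}$. A zero at $\theta_0>0$ would give $\ell_i(X(\theta))^{-4}\ge c|\theta-\theta_0|^{-2}$ nearby, which is not integrable. This proves positivity.

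Let $X$ be differentiable at $\theta_0$. Let $\mathcal T$ be the space of all $h$ such that, for every $i$,
$$X_i(\theta_0)=0\ \Rightarrow\ h_i=0,\qquad(MX(\theta_0))_i=0\ \Rightarrow\ (Mh)_i=0.$$
Clearly $X(\theta_0)\in\mathcal T$. Also $\dot X(\theta_0)\in\mathcal T$, since a zero of a nonnegative function is a minimum.

Fix $h\in\mathcal T$ and a compact neighbourhood $U$ of $\theta_0$ on which the positive components of $X(\theta_0)$ and $MX(\theta_0)$ remain positive. Consider (9) for $k=k(\theta T)$, $\theta\in U$ and large $T$. Its right-hand side vanishes, because $x_i^k+p_i^k>0$ whenever $h_i\ne0$.

By Proposition 2.2, $(H_kh)_i=a_ih_i+b_i(Mh)_i$. If $h_i\ne0$, then $x_i^k\ge cT^{1/3}$, and $a_i$ is the derivative $\varphi_z$ of Lemma 2.1 (c) with $m=\omega_i^k$. If $(Mh)_i\ne0$, the same holds for $F_i(x^k)$ and $b_i$. Hence, uniformly on $U$,
$$T^{2/3}(H_kh)_i\to-\frac{w_i^2\,\ell_i(h)}{2\ell_i(X)^2}\quad(i\in W),\qquad T^{2/3}(H_kh)_i\to0\quad(i\notin W).$$
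Moreover, $\Phi(x^k)+H_kp^k\to-w$. Multiplying (9) by $T^{2/3}$ and taking weak limits gives
$$\rho_*h^T\dot X=-h^T\nabla G(X)\quad\text{a.e. on }U.$$
The right-hand side is continuous. So $h^TX$ is continuously differentiable near $\theta_0$, and the identity holds at $\theta_0$ itself.

Now choose $h=X(\theta_0)$ and $h=\dot X(\theta_0)$. Since $G$ is homogeneous of degree $-1$, this gives (10). □

The vector $v$ need not belong to $\mathcal T$. Testing with it yields an inequality, whose sign comes from the constraint $x\ge0$ through $\lambda\geq0$. The proof obtains strong convergence from an energy identity, an idea familiar from the theory of gradient flows [15].

**Lemma 3.7** *Every limit curve satisfies, almost everywhere,*
$$2\rho_*v^T\dot X\le-\sum_{i\in W}\frac{w_i^4}{\ell_i(X)^2}. \tag{11}$$

**Proof.** By Lemma 3.3 (c),
$$T^{1/3}E(\theta T)=G\big(T^{-1/3}x^{k(\theta T)}\big)+O\big(T^{-1/3}\|D_T(\theta)\|\big).$$
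So the left-hand side tends to $G(X(\theta))$ in $L^2_{\rm loc}$. It is monotone in $\theta$ and the limit is continuous, so the convergence is locally uniform.

Fix $0<\theta_1<\theta_2$. Multiply (5) by $T^{1/3}$, with $j=k(\theta_1T)$ and $l=k(\theta_2T)+1$. By Lemma 3.5 and $t_k\to0$, all terms with the factor $C$ tend to zero. Using (10), we find
$$\limsup_{T}\int_{\theta_1}^{\theta_2}\left(\rho_*\|D_T\|^2+\|H(\theta T)D_T\|^2\right)d\theta\le G(X(\theta_1))-G(X(\theta_2))=\rho_*\int_{\theta_1}^{\theta_2}\|\dot X\|^2d\theta.$$
Since the $L^2$ norm is weakly lower semicontinuous,
$$H(\theta T)D_T(\theta)\to0\quad\text{in }L^2_{\rm loc}. \tag{12}$$

Take $h=v$ in (9). For large $k$ we have $v^T\mu^k=0$, because $v$ is supported on $J$. By Lemma 3.3 (b), the pair $(v_i,(Mv)_i)$ equals $(w_i,0)$ on $J$, $(0,w_i)$ on $K$, and $(0,-\lambda_i)$ elsewhere.

For $i\in W$, Lemma 2.1 (c) gives, with $k=k(\theta T)$ and locally uniformly in $\theta$,
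$$T^{2/3}(H_kv)_i\big(\Phi(x^k)+H_kp^k\big)_i\to\frac{w_i^4}{2\ell_i(X)^2}.$$
For $i\notin W$, we have $(H_kv)_i\in[0,2\lambda_i]$ and $\Phi_i(x^k)\ge-x_i^k$. These indices therefore contribute at least
$$-2\lambda^Tx^k-C\|H_kp^k\|=2\lambda^Tp^k-C\|H_kp^k\|$$
to the left-hand side of (9). After multiplication by $T^{2/3}$, this lower bound tends weakly to $2\lambda^T\dot X=0$, by (8) and (12). Taking weak limits in (9) proves (11). □

We can now prove the main result of this section. Part (b) resembles Pazy's theorem [12] on the escape direction of nonexpansive iterations, although no nonexpansiveness is available here.

**Theorem 3.8** *Apply Algorithm 3.1 to a monotone LCP($q,M$), with any $x^0\ge0$ and $\varepsilon_k=o(k^{-2/7})$.*

*(a) If the problem is feasible, then either the algorithm stops at a solution, or $\Psi(x^k)\to0$ and the distance from $x^k$ to the solution set tends to zero.*

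*(b) If the problem is infeasible, then $\min\{F(x^k),0\}$ converges to a vector $w$ with*
$$w\le0,\qquad M^Tw\ge0,\qquad q^Tw=\|w\|^2>0. \tag{13}$$
*Moreover, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to-w/\|w\|$.*

**Proof.** Suppose that the run is infinite with $\Psi_*>0$, and let $X$ be a limit curve. By Lemma 3.6, $X(\theta)\ne0$ for all $\theta>0$. Let $N:=\{i\mid w_i<0\}$, which is a subset of $J$, and put
$$\nu:=\|w_N\|,\qquad Y:=\sum_{i\in N}\frac{w_i^4}{X_i^2},\qquad V:=\nu\|X\|+v^TX.$$
Since $X\ge0$, we have $V\ge0$. By (8), $V(\theta)\to0$ as $\theta\downarrow0$.

By (10) and two applications of the Cauchy–Schwarz inequality,
$$2\rho_*X^T\dot X\le\sum_{i\in N}\frac{|w_i|^3}{X_i}\le\nu\sqrt Y,\qquad\nu^2=\sum_{i\in N}\frac{w_i^2}{X_i}X_i\le\sqrt Y\,\|X\|.$$
Hence $2\rho_*\nu\frac{d}{d\theta}\|X\|\le Y$. Adding (11) gives
$$2\rho_*\dot V\le-\sum_{i\in W\setminus N}\frac{w_i^4}{\ell_i(X)^2}\le0\quad\text{a.e.}$$
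The function $V$ is locally absolutely continuous, nonnegative, and starts from zero. Therefore $V\equiv0$ and $W=N$.

It follows that $u=0$ and $v=w\le0$, so Lemma 3.3 (b) gives (13). For $x\ge0$, (13) implies $w^TF(x)>0$, which excludes $F(x)\ge0$. Thus the problem is infeasible. Together with Lemma 2.1 (a) and Proposition 2.3 (b), this proves (a).

Conversely, let the problem be infeasible. Then the run is infinite. The polyhedron $\{F(x)-y\mid x,y\ge0\}$ is closed and does not contain $0$. Since $\|\Phi(x)\|\ge\|\min\{F(x),0\}\|$, we get $\Psi_*>0$, and the argument above applies.

Lemma 3.3 gives $\|x^k\|\to\infty$ and $\min\{F(x^k),0\}=\min\{\omega^k,0\}\to w$. Finally, $V\equiv0$ says that $X(1)$ is a positive multiple of $-w$ for every limit curve. Taking $T=\tau_k$ yields the last assertion. □

In particular, let a monotone LCP have an R-regular solution $x^*$, and choose $\varepsilon_k:=\min\{\Psi_k,(k+1)^{-1/3}\}$. Then the iterates converge to $x^*$ from every $x^0\ge0$. If $\rho(\tau)=O(\tau)$, the rate is Q-quadratic by [9, Theorem 3.13].

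## 4 Divergence on Solvable Problems

### 4.1 A Trapping Region

For $\gamma\ge0$ consider the convex program
$$\min\ -13x_1+9x_2-\gamma\log(1+x_2)\quad\text{s.t.}\quad3x_1-2x_2\le1,\quad9x_1-8x_2\le1,\quad x_1,x_2\ge0.$$
With multipliers $x_3$ and $x_4$, its optimality conditions form NCP($F^\gamma$) for the monotone map
$$F^\gamma(x):=\begin{pmatrix}-13+3x_3+9x_4\\9-2x_3-8x_4-\gamma/(1+x_2)\\1-3x_1+2x_2\\1-9x_1+8x_2\end{pmatrix}.$$
We use only $\gamma=0$ and $\gamma=1000$. Write
$$\eta:=\begin{pmatrix}x_3\\x_4\end{pmatrix},\qquad e:=\begin{pmatrix}1\\1\end{pmatrix},\qquad A:=\begin{pmatrix}-3&2\\-9&8\end{pmatrix},\qquad S:=I+AA^T.$$

**Proposition 4.1** *For $\gamma\in\{0,1000\}$, NCP($F^\gamma$) has a unique solution. It is strictly complementary and R-regular.*

**Proof.** For $\gamma=0$, the positive vector $(1,1,23/6,1/6)^T$ is a zero of $F^0$. The Jacobian is nonsingular because $\det A=-6$.

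For $\gamma=1000$, the point $(5999/3,\,2999,\,13/3,\,0)^T$ has $F^\gamma=(0,0,0,5996)^T$. The leading $3\times3$ minor of the Jacobian is $9\gamma/(1+x_2)^2>0$.

In both cases uniqueness follows from monotonicity and R-regularity. □

Let $g:=\nabla\Psi$, $g_\eta:=(g_3,g_4)^T$ and $r:=x_1/x_2$. Define
$$\mathcal C:=\Big\{x\ \Big|\ x_2>0,\ \tfrac1{20}\le r\le\tfrac1{10},\ \|\eta-e\|\le\tfrac12\Big\},\qquad\Omega:=\{x\in\mathcal C\mid\|g_\eta(x)\|\le x_2^{-2}\}.$$
All limits in this subsection are uniform as $x_2\to\infty$.

Within distance $1$ of $\mathcal C$, the quantities $x_1,x_2,F^\gamma_3,F^\gamma_4$ are eventually at least $cx_2$. The vector $\eta$ is bounded there, and so is
$$(F_1^\gamma,F_2^\gamma)^T=-e-A^T(\eta-e)+o(1).$$
Lemma 2.1 (c) and $Ae=-e$ therefore give
$$g_\eta=S(\eta-e)+o(1),\qquad\nabla^2\Psi\to\mathrm{diag}(0,0,S),\qquad(\Phi')^T\Phi'\to\mathrm{diag}(0,0,S). \tag{14}$$

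The set $\Omega$ has interior points with arbitrarily large $x_2$. To see this, fix a large $x_2$ and $r=1/15$. By (14), $(\eta-e)^Tg_\eta>0$ on the circle $\|\eta-e\|=1/2$. So $\Psi$ attains its minimum over the disc at an interior point, and there $g_\eta=0$.

On $\Omega$, (14) gives $\eta\to e$. Hence $\min\{x,F^\gamma(x)\}\to(-1,-1,1,1)^T$ and $\Psi\to2$. Using Lemma 2.1 (c) once more, we obtain on $\Omega$
$$-2x_2^2g_1=h_1(r)+o(1),\qquad-2x_2^2g_2=h_2(r)+2\gamma+o(1), \tag{15}$$
where
$$h_1(r):=\frac1{r^2}+\frac3{(2-3r)^2}+\frac9{(8-9r)^2},\qquad h_2(r):=1-\frac2{(2-3r)^2}-\frac8{(8-9r)^2}.$$
The functions $h_1-r^{-2}$ and $h_2$ are monotone on $[1/20,1/10]$. Evaluation at the endpoints shows that, on this interval,
$$r^{-2}<h_1(r)<r^{-2}+2,\qquad0.14<h_2(r)<0.28. \tag{16}$$
In particular, $cx_2^{-2}\le\|g\|\le Cx_2^{-2}$ on $\Omega$ for large $x_2$.

**Lemma 4.2** *Let $B=\mathrm{diag}(B_1,B_2,B_\eta)$ be symmetric positive definite, with scalars $B_1,B_2$. Assume that $SB_\eta^{-1}$ is symmetric with eigenvalues in $(0,1]$, and that*
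$$1020<\frac{B_1}{B_2}\big(h_2(r)+2\gamma\big)<8000\qquad\text{for }r\in[1/20,1/10]. \tag{17}$$
*Let $d(x)=-B^{-1}g(x)+o(x_2^{-2})$ on $\Omega$. Then there are $R_0\ge1$ and $C_0>0$ with the following property.*

*For every $x^0\in\Omega$ with $x_2^0\ge R_0$, the iteration (S.3)–(S.4) with $d^k:=d(x^k)$ is well defined and stays in $\Omega$. It satisfies $(g^k)^Td^k<0$, $x^k+d^k>0$, and*
$$x_2^k\to\infty,\qquad3\ge\Psi_k\downarrow2,\qquad\|g^k\|\le C_0\big((x_2^0)^7+k\big)^{-2/7}. \tag{18}$$

**Proof.** Let $x\in\Omega$ with $x_2$ large, and put $d:=d(x)$. By (15) and (16),
$$\|d\|\le Cx_2^{-2},\qquad d_2\ge cx_2^{-2},\qquad g^Td\le-cx_2^{-4}.$$
In particular, $x+d>0$. We claim that $x^+:=x+td$ belongs to $\Omega$ for every $t\in[0,1]$.

First, $r^+-r=t(d_1-rd_2)/x_2^+=o(1)$, and
$$2B_1x_2^2(d_1-rd_2)=h_1(r)-r\frac{B_1}{B_2}\big(h_2(r)+2\gamma\big)+o(1).$$
By (16) and (17), this is positive in a fixed neighbourhood of $r=1/20$ and negative in a fixed neighbourhood of $r=1/10$. Hence $r^+\in[1/20,1/10]$. Since $\eta^+=e+o(1)$, we have $x^+\in\mathcal C$.

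Next, let $c_1>0$ be the smallest eigenvalue of $SB_\eta^{-1}$. By (14),
$$g_\eta(x^+)=(I-tSB_\eta^{-1})g_\eta(x)+t\,o(x_2^{-2}).$$
Therefore
$$\|g_\eta(x^+)\|\le(1-c_1t/2)\,x_2^{-2}\le(1-2td_2/x_2)\,x_2^{-2}\le(x_2^+)^{-2}.$$
This proves the claim. As $x_2$ increases, all these estimates persist along the iteration.

The Hessian of $\Psi$ is bounded on the segments $[x^k,x^k+d^k]$. As in Lemma 3.2, either $t_k=1$ or $-(g^k)^Td^k\le Ct_k$. In both cases $t_k\ge c(x_2^k)^{-4}$. Thus
$$x_2^{k+1}\ge x_2^k+c(x_2^k)^{-6},\qquad\text{and so}\qquad(x_2^k)^7\ge(x_2^0)^7+7ck.$$
The constants do not depend on $x^0$, and (18) follows. □

### 4.2 Splitting Methods

One of the inner solvers proposed in [9, Section 4.2] is the splitting method. Given a matrix $B$ with $B-Q_k$ symmetric positive definite, it computes $s^{i+1}$ from $s^i$ by solving
$$\min\{s,\ B(s-s^i)+g^k+Q_k(s^i-x^k)\}=0.$$
We start it at $s^0=x^k$ and stop as soon as $d^k=s^i-x^k$ satisfies (S.2). We use the fixed matrix
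$$B:=10^3\,\mathrm{diag}(10^4,1,1,1).$$

Write $F^0(x)=Mx+q$. For $\alpha>0$, LCP($\alpha q,M$) is the optimality system of a linear program with two variables and two constraints besides nonnegativity. By Proposition 4.1 and scaling, its solution is unique, strictly complementary and R-regular.

**Theorem 4.3** *Let $c_0>0$. For every sufficiently small $\alpha>0$ there is a nonempty open set of positive starting points with the following property. Apply Algorithm 3.1 to LCP($\alpha q,M$), using the splitting method above and any tolerances*
$$\varepsilon_k\ge\min\{\Psi(x^k),\ c_0(k+1)^{-2/7}\}.$$
*Then $B-Q_k$ is positive definite for all $k$, but $\|x^k\|\to\infty$ and $\Psi(x^k)\to2\alpha^2>0$.*

**Proof.** We have $\|M\|=\|A\|\le\sqrt{158}<13$, so the eigenvalues of $S$ lie in $[1,159]$. By (16), $1400<10^4h_2<2800$. Hence Lemma 4.2 applies with $\gamma=0$ and $d=-B^{-1}g$.

Let $\bar x^k$ be a sequence from that lemma, with merit values $\bar\Psi_k$ and gradients $\bar g^k$, and put $x^k:=\alpha\bar x^k$. Since $\varphi$ is positively homogeneous, the corresponding quantities for LCP($\alpha q,M$) are
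$$\Psi_k=\alpha^2\bar\Psi_k,\qquad g^k=\alpha\bar g^k.$$
The test (S.3) for the direction $-B^{-1}g^k$ does not depend on $\alpha$. It therefore suffices to show that the inner solver returns this direction.

Choose $\alpha\le c_0/(2C_0)$ so small that $\rho\le1$ on $[0,3\alpha^2]$. Let $\bar x^0$ be any interior point of $\Omega$ with $\bar x_2^0>\max\{R_0,(C_0/\alpha)^{1/2}\}$.

By Proposition 2.2, $\|H_k\|\le2+2\|M\|\le28$. Thus $\|Q_k\|\le785$, and $B-Q_k$ is positive definite.

The inner iterate $s^0$ violates the descent condition. The next one is $s^1=x^k-B^{-1}g^k$, since this vector is positive by Lemma 4.2. It satisfies the first two conditions in (S.2). Because $s^1\ge0$, its residual in the third condition is at most
$$\|g^k-Q_kB^{-1}g^k\|\le2\|g^k\|\le2\alpha C_0\big((\bar x_2^0)^7+k\big)^{-2/7}\le\min\{2\alpha^2,\ c_0(k+1)^{-2/7}\}\le\varepsilon_k.$$
So $s^1$ is accepted at every outer iteration, and (18) completes the proof. □

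Theorems 3.8 and 4.3 together give the threshold.

**Corollary 4.4** *Fix $c_0>0$ and $s\ge0$, and use either of the rules*
$$\varepsilon_k=c_0(k+1)^{-s}\qquad\text{or}\qquad\varepsilon_k=\min\{\Psi(x^k),\ c_0(k+1)^{-s}\}.$$
*Then every infinite run of Algorithm 3.1 on every feasible monotone LCP satisfies $\Psi(x^k)\to0$ if and only if $s>2/7$.*

For $0<s\le2/7$, the second rule gives both $\varepsilon_k\to0$ and $\varepsilon_k=O(\|\Phi(x^k)\|^2)$. These are the tolerance conditions used in [9] for global and for quadratic convergence. Even together, they do not ensure that a nondegenerate linear program is solved.

### 4.3 Exact Solution of the Subproblems

Finally, one logarithmic term in the objective is enough to make Theorem 3.8 (a) fail.

**Theorem 4.5** *Let $\gamma=1000$, so that NCP($F^\gamma$) is monotone and has a unique, R-regular solution. There is a nonempty open set of positive starting points from which Algorithm 3.1 with $\varepsilon_k=0$ satisfies $\|x^k\|\to\infty$ and $\Psi(x^k)\to2$.*

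**Proof.** By (14), on $\Omega$ and for $x_2\to\infty$,
$$Q(x):=\Phi'(x)^T\Phi'(x)+\rho(\Psi(x))I\ \to\ B:=\mathrm{diag}\big(\rho(2),\ \rho(2),\ S+\rho(2)I\big).$$
Hence $d(x):=-Q(x)^{-1}g(x)=-B^{-1}g(x)+o(x_2^{-2})$. The matrix $S(S+\rho(2)I)^{-1}$ is symmetric with eigenvalues in $(0,1)$. Condition (17) holds because $B_1=B_2$ and $2000<h_2+2\gamma<2001$.

Lemma 4.2 therefore applies. It gives $x^k+d(x^k)>0$, so $d(x^k)$ is the exact solution of (1). The assertion follows from (18) for every interior point $x^0$ of $\Omega$ with $x^0_2>R_0$. □

Exact directions are admissible for all tolerances. So no choice of $\varepsilon_k$ can guarantee convergence on the class of solvable smooth monotone problems.

## 5 Concluding Remarks

On monotone linear complementarity problems, the method of [9] needs no assumption on level sets if its tolerances are $o(k^{-2/7})$. Such tolerances need not be summable, or even square summable. The examples show that $o$ cannot be replaced by $O$ and that linearity cannot be dropped.

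Three questions remain open here. Theorem 3.8 is asymptotic and gives no iteration bound in terms of the data. It also does not assert convergence to a single point when the solution is not unique. Finally, the lower bound concerns the acceptance test (S.2) and is realized by a splitting method. Other inner solvers, such as the interior-point method used in the experiments of [9], might allow larger tolerances.
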